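# On the role of the alphabet size in the complexity of logistic regression models

Claude

*Autonomous unpublished manuscript*

**Keywords:** model complexity, logistic regression, tied parameters, Minimum Description Length, geometry of numbers

## Abstract

We study the complexity $e^C$, or Fisher information volume, of logistic regression models in which each of $n$ unbounded parameters is shared by $q$ binary inputs. The effective inputs then take values in an alphabet of $q+1$ equally spaced symbols. For one parameter, Bulso, Marsili and Roudi (2019) proved $e^C\le\pi\sqrt{q+1}$ and observed that the alphabet contributes very little. We determine how far both findings extend. For fixed $n$ and no bias term, the largest complexity over all input distributions is $2\sqrt{\log 2\,\log q}+o(1)$ when $n=1$. Up to factors depending only on $n$, it is $\sqrt{q\log q}$ when $n=2$, $q^{3/2}\sqrt{\log q}$ when $n=3$, and $q^{n(n-2)/2}$ when $n\ge4$. The uniform distribution attains this order for $n\ge4$ but not for $n=2,3$. For fixed $n\ge2$ we also find the largest complexity of a sample of any size $T\ge n$, within a factor $O(\log q)$. For $n\ge4$ it passes through five regimes as $T$ grows. Finally, we solve the corresponding problem for models with a free bias.

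## 1 Introduction

Choosing between statistical models requires a measure of how much each of them can express. The Bayesian Information Criterion (Schwarz, 1978) charges $\frac n2\log T$ for $n$ parameters and $T$ observations. Minimum Description Length, and Bayesian selection with Jeffreys prior, add the logarithm $C$ of the volume of the model in the Fisher metric (Rissanen, 1996; Balasubramanian, 1997). This term can separate models that have the same number of parameters.

Bulso, Marsili and Roudi (2019) applied it to *degenerate* logistic models, in which several binary inputs share a weight. Tying $q$ inputs together produces a single input with $q+1$ possible values. For one parameter they proved $e^C\le\pi\sqrt{q+1}$. For two natural input distributions and $q<100$, they found numerically that $e^C$ stays below $\pi^2/2$, the maximum for two untied binary inputs. They concluded that, in this case, the alphabet matters far less than the dimension.

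The known general bounds leave a wide gap. Dowty (2014) proved that the volume is finite, using the Cauchy–Binet formula and the triangle inequality. Bulso et al. give a weighted form of this bound, which yields $e^C=O(q^{n^2/2})$ for $n$ tied parameters. Dowty's lower bounds, in the present normalisation, never exceed $\pi^n$.

Related work concerns minimax regret. For a fixed distribution on finitely many inputs, $C$ gives the constant term of the regret (Jacquet, Shamir and Szpankowski, 2021). Drmota et al. (2024, 2026) study how large weights increase the regret. Chardon, Pathak and Zhivotovskiy (2026) obtain sharp worst-case bounds for real inputs. Their extremal designs, like Dowty's for one parameter, use inputs in geometric progression, and an alphabet of size $q$ holds only $O(\log q)$ terms of such a progression. We know of no earlier determination of the growth in $q$.

Here we determine that growth for every fixed $n$. The one-parameter bound can be lowered from $\sqrt q$ to $\sqrt{\log q}$ and no further. With two or more parameters and no bias, the growth is polynomial. It results from a competition between two constructions, and the dominant one changes between three and four parameters.

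Section 2 defines the model, solves the case $n=1$, states the bounds and gives both constructions. Section 3 discusses the resulting penalty and the effect of a bias. The upper bounds for $n\ge2$ are proved in Appendix A, and the bias is treated in Appendix B.

## 2 The complexity of degenerate models

Divide $nq$ binary inputs, with values $\pm1$, into $n$ groups of size $q$, and give each group one weight. The vector $x$ of group sums lies in $A_q^n$, where

$$A_q=\{-q,-q+2,\dots,q\}.$$

The output $\sigma=\pm1$ has probability $e^{\sigma\theta\cdot x}/(2\cosh\theta\cdot x)$, with $\theta\in\mathbb R^n$. For an input distribution $\nu$, the Fisher information and the complexity are

$$F_\nu(\theta)=\sum_x\nu(x)\operatorname{sech}^2(\theta\cdot x)\,xx^\top,\qquad V(\nu)=e^C=\int_{\mathbb R^n}\sqrt{\det F_\nu(\theta)}\,d\theta .$$

Let $V_n(q)$ be the supremum of $V(\nu)$ over distributions on $A_q^n$. Let $V_n(q,T)$ be the maximum over empirical distributions of $T$ observations.

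Throughout, $q\ge2$, logarithms are natural and $|\cdot|$ is the Euclidean norm. Constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $n$.

For a set $P$ of $k$ vectors, let $[P]$ be the $k$-dimensional volume of the parallelotope they span, with $[\emptyset]=1$. Put $\nu(P)=\prod_{v\in P}\nu(v)$. The Cauchy–Binet formula gives

$$\det F_\nu(\theta)=\sum_B[B]^2\,\nu(B)\prod_{v\in B}\operatorname{sech}^2(\theta\cdot v),\tag{1}$$

where $B$ runs over the bases of $\mathbb R^n$ contained in the support of $\nu$.

We use four elementary facts.

1. If $\nu\ge c\mu$, then $V(\nu)\ge c^{n/2}V(\mu)$.
2. An invertible linear transformation of the inputs leaves $V$ unchanged.
3. Define $F^\flat$ and $V^\flat$ by replacing $\operatorname{sech}^2u$ with the indicator of $|u|\le1$. Then $V\gtrsim V^\flat$.
4. If $\nu$ has at most $T/2$ atoms, all in $A_q^n$, then $V_n(q,T)\gtrsim V(\nu)$. Indeed, placing $\lceil T\nu(x)/2\rceil$ observations at each atom uses at most $T$ observations, and fact 1 applies.

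### 2.1 A worked example: one parameter

We show that, as $q\to\infty$,

$$V_1(q)=2\sqrt{\log2\,\log q}+o(1).\tag{2}$$

Put $g(u)=u\operatorname{sech}^2u$. Since $\int_0^\infty g=\log2$, every $\nu$ satisfies $\int_0^\infty\theta F_\nu(\theta)\,d\theta\le\log2$. By Cauchy–Schwarz,

$$\int_a^b\sqrt{F_\nu}\,d\theta\le\sqrt{\log2\,\log(b/a)} .$$

Take $a=1/(q\log q)$ and $b=\log q$. We have $\sqrt{F_\nu}\le q$ everywhere, and $\sqrt{F_\nu}\le2e^{-\theta}$ for $\theta\ge1$. The intervals $[0,a]$ and $[b,\infty)$ therefore contribute $o(1)$. As $F_\nu$ is even, the upper bound in (2) follows.

For the lower bound, let $\nu(k)=2/(Zk)$ on the positive elements of $A_q$, where $Z=\log q+O(1)$. For $0<\theta\le1$,

$$Z\theta^2F_\nu(\theta)=\sum_k2\theta\,g(k\theta)=\log2+O(\theta+e^{-q\theta}),$$

because this is a Riemann sum of mesh $2\theta$ for a function of bounded variation. Taking square roots and integrating gives

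$$\int_{1/q}^1\sqrt{F_\nu}\,d\theta=Z^{-1/2}\big(\sqrt{\log2}\,\log q+O(1)\big),$$

which completes the proof of (2). In particular, a single tied parameter can exceed $\pi^2/2$, or any other constant.

### 2.2 Bounds on the largest complexity

**Theorem 1.** *For fixed $n\ge2$,*

$$V_n(q)\asymp\begin{cases}\sqrt{q\log q},&n=2,\\ q^{3/2}\sqrt{\log q},&n=3,\\ q^{n(n-2)/2},&n\ge4.\end{cases}$$

A small sample cannot cover the whole alphabet. The next result accounts for this.

**Theorem 2.** *Fix $n\ge2$. For $T\ge n$, put $m=\min(T,q^n)$ and*

$$G=\begin{cases}m,&m\le q,\\ q,&q\le m\le q^2,\\ q^3/m,&q^2\le m\le q^{2+1/(n-2)},\\ (q^n/m)^{1/(n-1)},&q^{2+1/(n-2)}\le m\le q^n,\end{cases}$$

*where only the first two cases apply when $n=2$. Then*

$$\sqrt{m^{n-2}G}\ \lesssim\ V_n(q,T)\ \lesssim\ \sqrt{m^{n-2}G}\,\log q .$$

Polynomial growth does not require specially chosen inputs. It also occurs for the $n$-parameter versions of the two distributions that Bulso et al. examined.

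**Proposition 3.** *The uniform distribution on $A_q^n$ has $V\asymp q^{n(n-2)/2}$ for $n\ge3$, and $V\lesssim\log q$ for $n=2$. For $n\ge3$, the distribution induced by independent unbiased binary inputs has $V\asymp q^{n(n-2)/4}$.*

We now prove the lower bounds. Observing $n$ independent points at least $\lfloor T/n\rfloor$ times each gives $V\ge\pi^n(2n)^{-n/2}$. We may therefore assume that $q$, and $m$ in Theorem 2, exceed a large constant.

### 2.3 Triangular designs

The first construction adds one coordinate at a time. A heavy point supplies the information about the new parameter. Every old input is split into about $p$ copies, whose sigmoids switch at different places. This multiplies lengths by about $\sqrt p$ in each old direction.

**Lemma 4.** *Let $2\le k\le n$, let $\mu$ be a finitely supported distribution on $\mathbb Z^{k-1}$, and let $p\ge1$ be an integer. Let $\lambda_p$ be uniform on the $2p$ odd integers in $[-2p,2p]$. Then the distribution*

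$$\nu=\tfrac12\delta_{e_1}+\tfrac12\lambda_p\otimes\mu$$

*on $\mathbb Z^k$ satisfies $V^\flat(\nu)\gtrsim p^{(k-1)/2}V^\flat(\mu)$.*

*Proof.* Write $\theta=(t,\eta)$ and restrict to $1/2\le t\le1$. If $|\eta\cdot z|\le p$, some odd $j\in[-2p,2p]$ satisfies $|tj+\eta\cdot z|\le1$. Hence the block $F'$ of $F^\flat_\nu(\theta)$ in the last $k-1$ coordinates satisfies

$$F'\succeq\frac1{4p}F_\mu^\flat(\eta/p).$$

The atom at $e_1$ gives $\det F^\flat_\nu\ge\frac12\det F'$. Integrating over $t$ and $\eta$ proves the claim. ∎

Start with the uniform distribution on $\{1,2,\dots,2^{J-1}\}$, the first $J$ powers of two. Each set $2^{-i-1}<|\theta|\le2^{-i}$ with $0\le i<J$ contributes at least $J^{-1/2}$ to $V^\flat$, so $V^\flat\ge\sqrt J$.

Apply Lemma 4 with $p_{n-1},\dots,p_1$, in that order. The result has at most $3^{n-1}J\prod_ip_i$ atoms, and

$$V\gtrsim\sqrt J\prod_{i=1}^{n-1}p_i^{(n-i)/2}.\tag{3}$$

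If $2^{J}\le q/6$ and all $p_i\le q/12$, this design can be moved into $A_q^n$. Its points have odd first coordinate, so the invertible map

$$x\mapsto(x_1,\ x_1+2x_2,\ \dots,\ x_1+2x_n)$$

sends them to vectors with odd entries of size at most $q/2$. We use this map when $q$ is odd and twice this map when $q$ is even.

Taking $J\asymp\log q$ and all $p_i\asymp q$ gives

$$V_n(q)\gtrsim q^{n(n-1)/4}\sqrt{\log q}.\tag{4}$$

This is the lower bound of Theorem 1 for $n=2,3$.

For Theorem 2 with $m\le q^3$, take a small constant $c$ and set

$$J=1,\qquad p_1=\lfloor c\min(m,q)\rfloor,\qquad p_2=\lceil c\min(m/q,q)\rceil,\qquad p_3=\lceil cm/q^2\rceil .$$

Set the remaining $p_i$ equal to 1, and omit any $p_i$ with $i\ge n$. There are at most $3^{n-1}cm\le T/2$ atoms. In the ranges $m\le q$, $q\le m\le q^2$ and $q^2\le m\le q^3$, the right side of (3) has order

$$m^{(n-1)/2},\qquad m^{(n-2)/2}q^{1/2},\qquad m^{(n-3)/2}q^{3/2},$$

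respectively. By fact 4, this proves the lower bound in the first three cases.

### 2.4 Designs with two scales

The second construction uses parameters so large that only a few inputs lie near the decision boundary. To find those inputs we use the flatness theorem (Khinchin, 1948; Kannan and Lovász, 1988). It states that for each $k$ there is a constant $\omega$ with the following property. If a convex body $K\subset\mathbb R^k$ contains no integer point, then

$$\max_{v\in K}a\cdot v-\min_{v\in K}a\cdot v\le\omega\quad\text{for some }a\in\mathbb Z^k\setminus\{0\}.$$

Given $S\ge1$, put $K_\theta=\{v:|v|\le S,\ |\theta\cdot v|\le1/4\}$. Call $\theta\in\mathbb R^k$ *good* if every translate of $K_\theta$ meets $(2\mathbb Z)^k$. Every translate then also meets $(q+2\mathbb Z)^k$.

**Lemma 5.** *Let $2\le k\le n$. There is a constant $c_0>0$ such that, for all sufficiently large $S$ and $r=c_0S^{k-1}$, at least half of the shell $r\le|\theta|\le2r$, by volume, is good.*

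*Proof.* Take $S$ large enough that $r\ge1$. If $\theta$ in the shell is not good, flatness gives a nonzero integer vector $a$ with $|a\cdot v|\le\omega$ on $K_\theta$.

Write $a=t\theta+a^\perp$ with $a^\perp\perp\theta$. Testing against vectors of length $S$ in $\theta^\perp$ gives $|a^\perp|\le\omega/S$. Testing against $\theta/(4|\theta|^2)$ gives $|t|\le4\omega$.

Thus $|a|\le9\omega r$, and $\theta$ lies within distance $2r\omega/(S|a|)$ of the line $\mathbb Ra$. The volume of the set of such $\theta$ is

$$\lesssim\sum_{0<|a|\le9\omega r}r\Big(\frac r{S|a|}\Big)^{k-1}\lesssim\frac{r^{k+1}}{S^{k-1}}=c_0r^k .$$

It remains to choose $c_0$ small. ∎

Take $k=n$, a small constant $\varepsilon$, and a large $S\le\varepsilon q$. Fix a good $\theta$ in the shell and an orthonormal basis $v_1,\dots,v_{n-1}$ of $\theta^\perp$.

The translate $\theta/(2|\theta|^2)+K_\theta$ contains a point $y\in A_q^n$ with $|y|\le2S$ and $1/4\le\theta\cdot y\le3/4$. Next define

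$$U_j=\{x\in A_q^n:\ |x-qv_j/2|\le2\varepsilon q,\ |\theta\cdot x|\le1/4\}.$$

There are $\gtrsim(q/S)^{n-1}$ disjoint translates of $K_\theta$ whose centres lie in $\theta^\perp$ within $\varepsilon q$ of $qv_j/2$. Each contains a point of $U_j$, so $\#U_j\gtrsim(q/S)^{n-1}$.

Choose any $x_j\in U_j$. Describe a vector $v$ by the coordinates $(v\cdot v_1/q,\dots,v\cdot v_{n-1}/q,\ \theta\cdot v)$. In these coordinates the determinant of $x_1,\dots,x_{n-1},y$ is $2^{1-n}\theta\cdot y+O(\varepsilon)$, which is $\gtrsim1$. Hence

$$[x_1,\dots,x_{n-1},y]\gtrsim q^{n-1}/r.\tag{5}$$

**Uniform inputs.** Take $S=\varepsilon q$, so that $r\asymp q^{n-1}$. Keeping one term of (1) at each good $\theta$ gives

$$V\gtrsim r^n\cdot\frac{q^{n-1}}r\cdot q^{-n^2/2}\asymp q^{n(n-2)/2}.\tag{6}$$

This completes the lower bound of Theorem 1. The factor $(qr)^{n-1}\asymp q^{n(n-1)}$ has a known counterpart: it is the order of the number of linear hyperplanes spanned by integer points in a ball of radius $q$ (Bárány et al., 2001).

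The distribution induced by independent unbiased inputs dominates a constant multiple of the uniform distribution on $A_{q'}^n$, where $q'\asymp\sqrt q$ has the parity of $q$. So (6) gives both lower bounds of Proposition 3.

**Finite samples.** Put $M=\lceil qS^{n-1}\rceil$, and draw $n-1$ batches of $M$ points, all independent and uniform on $A_q^n$. Let $\nu$ spread half its mass evenly over these draws. Let it spread the other half evenly over the points of $A_q^n$ of length at most $2S$. It has $O(M)$ atoms.

For a fixed good $\theta$, one draw falls in $U_j$ with probability $\gtrsim1/M$. With probability $\gtrsim1$, batch $j$ therefore meets $U_j$ for every $j$. By (1), (5) and Fubini's theorem,

$$\mathbb E\,V(\nu)\gtrsim r^n\cdot\frac{q^{n-1}}r\cdot S^{-n/2}M^{-(n-1)/2}\asymp M^{(n-2)/2}(q/S)^{1/2}.$$

Some realisation attains this bound. For $q^2\le m\le q^n$, take $S=c(m/q)^{1/(n-1)}$ with $c$ small. Then $M\asymp m$ and there are at most $T/2$ atoms. This proves the last lower bound of Theorem 2.

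## 3 Consequences for model selection

### 3.1 The size of the penalty

The geometric complexity penalty is $\frac n2\log\frac T{2\pi}+C$. For fixed $n\ge3$, Theorem 2 gives its maximum over samples, up to an additive error $O(\log\log3q)$.

| Sample size | Largest penalty |
|---|---|
| $n\le T\le q$ | $(n-\frac12)\log T$ |
| $q\le T\le q^2$ | $(n-1)\log T+\frac12\log q$ |
| $q^2\le T\le q^{2+1/(n-2)}$ | $(n-\frac32)\log T+\frac32\log q$ |
| $q^{2+1/(n-2)}\le T\le q^n$ | $\big(n-1-\frac1{2(n-1)}\big)\log T+\frac n{2(n-1)}\log q$ |
| $T\ge q^n$ | $\frac n2\log T+\frac{n(n-2)}2\log q$ |

For $n\ge4$ the five regimes are distinct. The coefficient of $\log T$ rises between the third and fourth, where designs with two scales overtake triangular ones. It falls to the BIC value $n/2$ only at $T\asymp q^n$. For $n=3$ the last three rows merge.

These statements concern the penalty itself. We make no claim about how well it approximates the Bayesian evidence when $q$ grows with $T$.

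### 3.2 Models with a free bias

The triangular designs need inputs near the origin. A free bias removes the special role of the origin, and the answer becomes simpler.

**Theorem 6.** *Fix $n\ge2$, and consider the model with a free bias and $n-1$ tied weights, so that $x=(1,z)$ with $z\in A_q^{n-1}$. Its largest complexity has order $\log q$ for $n=2$, and order $q^{(n-1)(n-2)/2}$ for $n\ge3$. Uniform $z$ attains these orders. For samples of size $T\ge n$, with $m=\min(T,q^{n-1})$, the largest complexity is $\gtrsim m^{(n-2)/2}$ and $\lesssim m^{(n-2)/2}\log q$.*

## 4 Conclusions

The weak dependence on the alphabet found by Bulso et al. is confirmed, with its sharp rate, for a single tied weight. It fails for two or more, with or without a bias. For $n\ge3$ and no bias, the largest value of $C$ grows like $\frac12n(n-2)\log q$, so the coefficient of $\log q$ is quadratic in the dimension. The two constructions have exponents $n(n-1)/4$ and $n(n-2)/2$, which coincide at $n=3$. This explains the change of behaviour in Theorem 1.

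For $n\ge2$, the proofs use only that the weight $\operatorname{sech}^2u$ is bounded below near zero and bounded above by a decaying exponential. The same orders therefore hold for probit regression.

Three questions remain open. We have not tracked how the constants depend on $n$. We have treated only groups of equal size. Finally, the finite-sample bounds leave a factor $\log q$ undetermined, and the cases $n=2,3$ of Theorem 1 show that it cannot simply be dropped from Theorem 2.

## Appendix A. Proof of the upper bounds

Let $n\ge2$ and $Q=\sqrt n\,q$. Let $\nu$ be a distribution with at most $s$ atoms, all of them integer vectors of length at most $Q$. Note that $\sum_v\sqrt{\nu(v)}\le\sqrt s$, and that $[P]\ge1$ for every independent set $P$ of integer vectors.

For a family $\mathcal B$ of bases, define $V(\mathcal B)$ by restricting the sum (1) to $\mathcal B$. This quantity is subadditive in $\mathcal B$. Dowty and Bulso et al. split the sum into single bases. We split it into larger families and apply Cauchy–Schwarz within each.

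The letters $r,S,L,D$ now range over integer powers of two, and $a\sim b$ means $b\le a<2b$.

### A.1 The scales of a basis

**Lemma A1.** *Let $P=\{v_1,\dots,v_k\}$ be independent, with $k\ge2$. For some $j\ge2$,*

$$|v_1|\,[P\setminus v_1]\le k\,|v_j|\,[P\setminus v_j].$$

*Proof.* Write $v_1=\sum_{j\ge2}c_jv_j+w$, with $w$ orthogonal to $v_2,\dots,v_k$. Projection onto their span does not increase volume, so $|c_j|[P\setminus v_1]\le[P\setminus v_j]$. Also $|w|[P\setminus v_1]=[P]\le|v_2|[P\setminus v_2]$. Now apply the triangle inequality to $v_1$. ∎

Label each basis $B$ once and for all, as follows. Choose $y\in B$ maximising $[B\setminus y]$. By Lemma A1, choose $x\in B\setminus y$ so that, with $R=B\setminus\{x,y\}$,

$$|y|\,[x,R]\le n\,|x|\,[y,R].\tag{7}$$

Define two scales of $B$:

$$\rho_1=\frac{[x,R]}{[B]},\qquad\rho_2=\frac{n|x|\,[y,R]}{|y|\,[B]}.$$

They satisfy

$$Q^{-1}\le\rho_1\le\rho_2\le nQ^{n-1}/[B].\tag{8}$$

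In particular, each ranges over $O(\log q)$ dyadic intervals.

The basis dual to $B$ has lengths $[B\setminus v]/[B]\le\rho_1$. Hence $|\theta|\le\rho_1\sum_{v\in B}|\theta\cdot v|$. Put

$$E_P(\theta)=\prod_{v\in P}e^{-|\theta\cdot v|},\qquad w_r(\theta)=e^{-|\theta|/(4r)}.$$

Suppose that $\rho_1\sim r$ throughout $\mathcal B$, or that $\rho_2\sim r$ throughout $\mathcal B$. Since $\operatorname{sech}^2u\le4e^{-2|u|}$, we obtain

$$V(\mathcal B)\lesssim\int w_r\sqrt\Sigma\,d\theta,\qquad\Sigma=\sum_{B\in\mathcal B}[B]^2\nu(B)E_B .\tag{9}$$

For an independent set $P$ of $k$ vectors, integrating separately over its span and the orthogonal complement gives

$$\int w_rE_P\le\int w_r\sqrt{E_P}\lesssim\frac{r^{n-k}}{[P]}.\tag{10}$$

For nonnegative constants $c_i$ and nonnegative functions $f_i,g_i$, the triangle and Cauchy–Schwarz inequalities give

$$\int w_r\Big(\sum_ic_iE_{P_i}f_ig_i\Big)^{1/2}\le\sum_i\Big(c_i\int w_r\sqrt{E_{P_i}}\,f_i\ \int w_r\sqrt{E_{P_i}}\,g_i\Big)^{1/2}.\tag{11}$$

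### A.2 Bounds at one scale

**Lemma A2.** *Suppose that $\rho_1\sim r$ throughout $\mathcal B$. Then*

$$V(\mathcal B)\lesssim s^{(n-1)/2}.\tag{12}$$

*Suppose also that $|y|\sim S$ throughout $\mathcal B$. Put $\alpha=\sum_{|v|\sim S}\nu(v)$. Let $\beta\le1$ be the sum of $\nu(P)$ over the distinct sets $P=B\setminus y$ with $B\in\mathcal B$. Then*

$$V(\mathcal B)\lesssim(qr)^{(n-2)/2}\,(\alpha\beta q/S)^{1/2},\tag{13}$$

$$V(\mathcal B)\lesssim s^{(n-2)/2}\,(q/S)^{1/2}.\tag{14}$$

*Proof.* Since $[B]\le[B\setminus y]/r$, we have $\Sigma\le r^{-2}fg$, where

$$f=\sum_y\nu(y)E_y,\qquad g=\sum_P\nu(P)[P]^2E_P .$$

The sums run over the vectors $y$ and the sets $P=B\setminus y$ that occur in $\mathcal B$.

Using $f\le1$, the triangle inequality and (10), we get $V(\mathcal B)\lesssim\sum_P\sqrt{\nu(P)}$. This proves (12).

If $|y|\sim S$, then (10) gives $\int w_rf\lesssim\alpha r^{n-1}/S$ and $\int w_rg\lesssim\beta rq^{n-1}$. Cauchy–Schwarz proves (13).

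For (14), inequality (7) gives $[B]^2\lesssim r^{-2}(q/S)[x,R][y,R]$. Therefore

$$\Sigma\lesssim\frac q{r^2S}\sum_R\nu(R)E_Rf_R^2,\qquad f_R=\sum_v\nu(v)[v,R]E_v .$$

By (10), $\int w_r\sqrt{E_R}\,f_R\lesssim r$. Apply (11) and $\sum_R\sqrt{\nu(R)}\le s^{(n-2)/2}$. ∎

These estimates are wasteful when $y$ is short. For $n\ge3$ we improve them by grouping bases according to the line $\ell=\mathbb Ry$. Consider bases with

$$|y|\sim S,\qquad|x|\sim L,\qquad[x,y]\sim D.\tag{15}$$

The possible values satisfy $1\le S,L\le Q$ and $1\le D<4LS$. Put

$$\Gamma=\Big(\frac{qL^2}{SD}\Big)^{1/2}+(qL)^{1/2}+(qL)^{1/2}\Big(\frac DL\Big)^{(n-2)/2}.$$

**Lemma A3.** *Let $n\ge3$, and suppose that (15) holds throughout $\mathcal B$. Let $\beta_{\ell,r}\le1$ be the sum of $\nu(R)$ over the distinct sets $R$ arising from bases in $\mathcal B$ with $y\in\ell$ and $\rho_2\sim r$. Then*

$$V(\mathcal B)\lesssim\Gamma\,\max_\ell\sum_r(qr)^{(n-3)/2}\beta_{\ell,r}^{1/2},\tag{16}$$

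$$V(\mathcal B)\lesssim\Gamma\,s^{(n-3)/2}\log q.\tag{17}$$

*Proof.* Let $a_\ell$ be the total mass of the nonzero points of $\ell$. Let $X_\ell$ be the set of vectors $x$ arising from bases in $\mathcal B$ with $y\in\ell$, and let $b_\ell$ be its total mass. We first show that

$$\Big(\frac{qL^2}{SD}\Big)^{1/2}\sum_\ell\sqrt{a_\ell b_\ell}\lesssim\Gamma.\tag{18}$$

Fix $x$ and put $\delta=D/L$. Every line $\ell$ with $x\in X_\ell$ contains a nonzero integer point of

$$K=\{v:\ |v|\le2S,\ \operatorname{dist}(v,\mathbb Rx)\le2\delta\}.$$

Let $W$ be the span of the integer points of $K$, and let $k=\dim W$. If $k\le1$, there is at most one such line.

Otherwise we use Blichfeldt's (1921) inequality. It states that a convex body in $\mathbb R^k$ whose lattice points affinely span $\mathbb R^k$ contains at most $k+k!\,\mathrm{vol}/\Delta$ of them, where $\Delta$ is the covolume of the lattice. The lattice $W\cap\mathbb Z^n$ has covolume at least 1. Slicing parallel to a $(k-1)$-dimensional subspace of $W\cap x^\perp$ shows that $\mathrm{vol}_k(K\cap W)\lesssim S\delta^{k-1}$.

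So each $x$ belongs to at most $N\lesssim1+S\delta+S\delta^{n-1}$ of the sets $X_\ell$. Thus $\sum_\ell b_\ell\le N$, while $\sum_\ell a_\ell\le1$. Cauchy–Schwarz gives (18).

Now restrict to the subfamily $\mathcal B_r$ with $\rho_2\sim r$. Choose $y_\ell\in\ell$ of length exactly $S$. For a basis with $y\in\ell$,

$$E_y\le E_{y_\ell},\qquad[x,y_\ell]\ge D/2,\qquad[B]\lesssim\frac L{rS}[y_\ell,R].$$

Consequently,

$$\Sigma\lesssim\frac{L^2}{r^2S^2}\sum_\ell a_\ell E_{y_\ell}\Big(\sum_{x\in X_\ell}\nu(x)E_x\Big)\Big(\sum_R\nu(R)[y_\ell,R]^2E_R\Big),$$

where $R$ runs over the sets counted by $\beta_{\ell,r}$. By (10), the integrals of the two brackets against $w_r\sqrt{E_{y_\ell}}$ are $\lesssim b_\ell r^{n-2}/D$ and $\lesssim\beta_{\ell,r}\,rSq^{n-2}$. Then (11) gives

$$V(\mathcal B_r)\lesssim(qr)^{(n-3)/2}\Big(\frac{qL^2}{SD}\Big)^{1/2}\sum_\ell\sqrt{a_\ell b_\ell\beta_{\ell,r}}.$$

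Summing over $r$ and using (18) proves (16).

For (17), project $x$ and $R$ onto $\ell^\perp$, and apply Lemma A1 with the image of $x$ as $v_1$. This gives $z\in R$ such that, with $R'=R\setminus z$,

$$[y_\ell,x]\,[y_\ell,R]\le n\,[y_\ell,z]\,[y_\ell,x,R'].$$

It follows that $[y_\ell,R]^2\lesssim(qS/D)[y_\ell,x,R'][y_\ell,z,R']$. Hence

$$\Sigma\lesssim\frac{qL^2}{r^2SD}\sum_{\ell,R'}a_\ell\,\nu(R')E_{y_\ell}E_{R'}\Big(\sum_{x\in X_\ell}\nu(x)[y_\ell,x,R']E_x\Big)\Big(\sum_z\nu(z)[y_\ell,z,R']E_z\Big).$$

The integrals of these brackets against $w_r\sqrt{E_{y_\ell}E_{R'}}$ are $\lesssim rb_\ell$ and $\lesssim r$. Also $\sum_{R'}\sqrt{\nu(R')}\le s^{(n-3)/2}$. By (11) and (18), $V(\mathcal B_r)\lesssim\Gamma s^{(n-3)/2}$. There are $O(\log q)$ values of $r$. ∎

For fixed $S$, summing the three terms of $\Gamma$ over $L$ and $D$ gives

$$\sum_{L,D}\Gamma\lesssim q^{3/2}S^{-1/2}+q\log q+qS^{(n-2)/2}\lesssim q^{3/2}S^{-1/2}+qS^{(n-2)/2}.\tag{19}$$

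The middle term is absorbed because the geometric mean of the other two is at least $q^{5/4}$.

For $n=2,3$, summing over $r$ directly would cost a factor $\log q$. The next observation, a form of the classical spacing of Farey fractions, reduces this to $\sqrt{\log q}$.

**Lemma A4.** *Fix $u\ne0$ and $H\ge1$. As $a$ ranges over the nonzero integer vectors with $|a|<2H$ that are not parallel to $u$, the sine of the angle between $a$ and $u$ falls in $O(\log2H)$ dyadic intervals.*

*Proof.* Two nonparallel such vectors satisfy $[a,a']\ge1$, so their lines make an angle of at least $1/(4H^2)$. At most one of these lines makes an angle smaller than $1/(8H^2)$ with $\mathbb Ru$. ∎

### A.3 Proof of Theorem 1

**The case $n\ge4$.** By (8), the sum over $r$ in (16) is $\lesssim q^{n(n-3)/2}$. By (19), $\sum_{S,L,D}\Gamma\lesssim q^{n/2}$. Hence $V(\nu)\lesssim q^{n(n-2)/2}$.

**The case $n=2$.** Fix $S$, and let $\beta_r$ be the quantity $\beta$ of Lemma A2 at scale $r$. Here $\rho_1=1/(|y|\sin\phi)$, where $\phi$ is the angle between $x$ and $y$.

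By Lemma A4, each $x$ occurs at $O(\log2S)$ scales, so $\sum_r\beta_r\lesssim\log2S$. Cauchy–Schwarz over the $O(\log q)$ scales and (13) give

$$V(\nu)\lesssim\sum_S\sqrt{q/S}\,\sqrt{\log q\,\log2S}\lesssim\sqrt{q\log q}.$$

**The case $n=3$.** For each $S$, the bases with $|y|\sim S$ and $\rho_1\le S^2$ contribute $\lesssim q\sqrt S$, by (13). Their total contribution is $\lesssim q^{3/2}$.

The remaining bases have $S^2<\rho_2\le3Q^2$, so they occupy $O(\log(2Q/S))$ scales. Partition them according to (15), and write $R=\{z\}$. Let $\phi$ be the angle between $x\times y$ and $y\times z$. Since $|(x\times y)\times(y\times z)|=|y|[B]$,

$$\rho_2=\frac{3|x|}{[x,y]\sin\phi}\asymp\frac L{D\sin\phi}.$$

For fixed $\ell$ and $z$, the line spanned by $y\times z$ is fixed, and $x\times y$ is an integer vector of length less than $2D$. By Lemma A4, $z$ occurs with $\ell$ at $O(\log2D)$ scales. Therefore $\sum_r\beta_{\ell,r}\lesssim\log2D$, and

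$$\sum_r\beta_{\ell,r}^{1/2}\lesssim\min\Big\{\sqrt{\log q\,\log2D},\ \log(2Q/S)\Big\}.$$

In (16), use the first bound for the first term of $\Gamma$, and the second bound for the other two terms. The remaining bases then contribute

$$\lesssim\sqrt{\log q}\sum_{S,L,D}\Big(\frac{qL^2\log2D}{SD}\Big)^{1/2}+\sum_S\big(q\log q+q\sqrt S\big)\log\frac{2Q}S\ \lesssim\ q^{3/2}\sqrt{\log q}.\qquad∎$$

### A.4 Proof of Theorem 2

An empirical distribution has $s\le\min(T,(q+1)^n)\lesssim m$ atoms. Summing (12) over $r$ gives $V\lesssim m^{(n-1)/2}\log q$. Summing (14) over $r$ and $S$ gives $V\lesssim m^{(n-2)/2}\sqrt q\,\log q$. These are the first two cases.

For $n\ge3$ and $m\ge q^2$, put $S_0=(m/q)^{1/(n-1)}$. Use (14) for $S>S_0$. Use (17) and (19) for $S\le S_0$. This gives

$$V\lesssim m^{(n-2)/2}\Big[\Big(\frac q{S_0}\Big)^{1/2}+\Big(\frac{q^3}m\Big)^{1/2}+\Big(\frac{q^2S_0^{n-2}}m\Big)^{1/2}\Big]\log q.$$

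Both $q/S_0$ and $q^2S_0^{n-2}/m$ equal $(q^n/m)^{1/(n-1)}$. This quantity is at least $q^3/m$ exactly when $m\ge q^{2+1/(n-2)}$. ∎

### A.5 Proof of Proposition 3

For the uniform distribution, $\alpha\lesssim(S/q)^n$ in (13). The sum over $S$ is then bounded, and $V\lesssim\sum_r(qr)^{(n-2)/2}$. By (8), this is $\lesssim\log q$ for $n=2$ and $\lesssim q^{n(n-2)/2}$ for $n\ge3$.

For independent unbiased inputs, the standard bound on binomial coefficients gives $\nu(x)\lesssim q^{-n/2}e^{-c|x|^2/q}$. Choose increasing integers $q_j\asymp2^j\sqrt q$, for $j\ge0$, with the parity of $q$. Assign each basis to the first $j$ for which it lies in $A_{q_j}^n$.

The weight $\nu(B)$ of such a basis is $\lesssim2^{jn^2}e^{-c'4^j}$ times its weight under the uniform distribution on $A_{q_j}^n$. For $n\ge3$, therefore,

$$V\lesssim\sum_j2^{jn^2/2}e^{-c'4^j/2}\,q_j^{n(n-2)/2}\lesssim q^{n(n-2)/4}.\qquad∎$$

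## Appendix B. Proof of Theorem 6

**Upper bounds.** By linear invariance, replace $(1,z)$ with $(q,z)$. Every input now has length $\asymp q$, and every basis has $[B]\ge q$. So only $O(1)$ values of $S$ occur, all of order $q$, and (8) gives $q^{-1}\lesssim\rho_1\lesssim q^{n-2}$.

Summing (13) over $r$ gives $V\lesssim\log q$ for $n=2$, and $V\lesssim q^{(n-1)(n-2)/2}$ for $n\ge3$. Summing (14) gives the finite-sample upper bound.

**Lower bound for $n=2$.** Let $z$ be uniform and $q$ large. Take $\theta=(b,w)$ with $4/q\le w\le1/2$ and $|b|\le qw/2$. The condition $|b+wz|\le1$ selects $\asymp1/w$ consecutive points of $A_q$, and at least two. By (1), $\det F\gtrsim q^{-2}w^{-4}$. Hence

$$V\gtrsim\int_{4/q}^{1/2}\frac{dw}w\gtrsim\log q.$$

**Lower bound for $n\ge3$.** Again let $z$ be uniform and $q$ large. Apply Lemma 5 with $k=n-1$ and $S=\varepsilon q$, so that $r\asymp q^{n-2}$. Take a good $w$ in the shell and any $|b|\le\varepsilon qr$. Put $z_0=-bw/|w|^2$, and let $v_1,\dots,v_{n-2}$ be an orthonormal basis of $w^\perp$.

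Choose a point of $A_q^{n-1}$ in each of the $n$ translates of $K_w$ centred at

$$z_0,\qquad z_0+\frac{3w}{4|w|^2},\qquad z_0+\frac q2v_j\quad(1\le j\le n-2).$$

All these points satisfy $|b+w\cdot z|\le1$, and the values of $w\cdot z$ at the first two differ by at least $1/4$. Subtract the first point from the others. The determinant calculation leading to (5) shows that the differences are linearly independent when $\varepsilon$ is small.

The corresponding vectors $(1,z)$ thus form a basis of $\mathbb R^n$ with integer entries, so $\sqrt{\det F}\gtrsim q^{-n(n-1)/2}$. This holds on a set of parameters $(b,w)$ of volume $\gtrsim qr^n\asymp q^{(n-1)^2}$. Therefore $V\gtrsim q^{(n-1)(n-2)/2}$.

**Finite samples.** For large $m$, apply these lower bounds to $A_{q'}^{n-1}$. Here $q'\le q$ is chosen with the parity of $q$, with $q'\asymp m^{1/(n-1)}$ and $(q'+1)^{n-1}\le T/2$. Rounding as in fact 4 gives $V\gtrsim m^{(n-2)/2}$. For bounded $m$, a single basis suffices. ∎
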